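# MONOTONE LINEAR WEIGHTED COMPLEMENTARITY PROBLEMS – POLYNOMIALLY MANY LINEAR PROGRAMS AND A DOUBLY LOGARITHMIC COST OF ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known iteration bounds for the monotone linear weighted complementarity problem (wCP) over the nonnegative orthant depend on the starting point and the weights, and grow like $\log(1/\varepsilon)$. We give an algorithm that decides whether such a problem is solvable and, if so, finds a feasible point with $|x_is_i-w_i|\le\varepsilon w_i$ for every $i$. For $n$ complementary pairs, once the free variables are eliminated, it solves $\mathrm{poly}(n)$ linear programs and performs $\mathrm{poly}(n)\log\log(4/\varepsilon)$ further operations in the unit-cost real-number model with square roots. Neither count depends on the matrices, the right-hand side or the weights, and the first does not depend on $\varepsilon$. Given the strongly polynomial linear programming algorithms announced in 2026, the second bound also covers the work spent on the linear programs. An instance with three pairs shows that the dependence on $\varepsilon$ is optimal among algorithms with rational constants that use $\varepsilon$ only for branching.

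**Key words.** weighted complementarity, weighted centering, strongly polynomial reduction, Newton's method

**AMS subject classifications.** 90C33, 90C60, 90C51

**1. Introduction.** This paper concerns the cost of solving the linear weighted complementarity problem (wCP) of Potra [17],

$$xs=w,\qquad Px+Qs+Ry=a,\qquad x,s\ge0. \tag{1.1}$$

Here $w\in\mathbb R^n_+$ and $P,Q\in\mathbb R^{(n+m)\times n}$, and $R\in\mathbb R^{(n+m)\times m}$ has full column rank. We assume throughout that the problem is *monotone*: $Pu+Qv+Rd=0$ implies $u^Tv\ge0$. This class contains Fisher's market model, weighted analytic centers, and the Quadratic Programming and Weighted Centering (QPWC) problem.

Potra gave two interior-point methods that start from a strictly feasible point and reach $\|xs-w\|_2\le\varepsilon$ in

$$O\left(\frac{\mu_0+\|x^0s^0-w\|_2}{\min x^0s^0}\,\log\frac{\mu_0+\|x^0s^0-w\|_2}{\varepsilon}\right),\qquad \mu_0=\frac{x^{0\,T}s^0}{n}, \tag{1.2}$$

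iterations. Later work treated sufficient problems [18] and full Newton steps [4]. The parabolic target-space method [9] needs $O(\sqrt n\log(C/\varepsilon))$ iterations, with $C$ depending on the starting point and the weights. The bounds for weighted centering in [3, 5] also depend on numerical data.

More is known for $w=0$. Vavasis and Ye [22] for linear programs, and Granot and Skorin-Kapov [12] for strictly convex quadratic programs, obtained bounds depending only on the matrices. Monteiro and Tsuchiya [15] proved a bound for linear programming that is doubly logarithmic in the accuracy and involves a condition number. The recent improvement for sufficient problems in [14] concerns the dependence on the handicap. Finally, the following statement was announced in 2026; see the preprint [21], which credits the first proof to OpenAI.

**(SP)** *A linear program can be solved with a number of arithmetic operations and comparisons bounded by a polynomial in its numbers of variables and constraints.*

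Positive weights raise two further difficulties. The solution is in general irrational, so the exact algorithms for linear Fisher markets [16] have no counterpart. Also, the weights may differ by arbitrarily many orders of magnitude, and then a small value of $\|xs-w\|_2$ says little about the small ones.

Our main result, Theorem 4.4, is an algorithm that decides whether a monotone problem (1.1) is solvable and, if so, finds for given $0<\varepsilon\le1$ a feasible point with

$$|x_is_i-w_i|\le\varepsilon w_i,\qquad i=1,\dots,n. \tag{1.3}$$

Pairs of weight zero are thus exactly complementary. The algorithm solves $\mathrm{poly}(n)$ linear programs and performs

$$O((n+m)^3)+\mathrm{poly}(n)\log\log(4/\varepsilon) \tag{1.4}$$

further unit-cost operations. It needs no starting point, no strict feasibility and no strict complementarity. The theorem does not use (SP); given (SP), the total cost is (1.4). To our knowledge, no earlier bound for monotone wCPs is both polynomial in the dimension and independent of the data. The degree of the polynomial is large, so (1.2) and [9] remain better for well-scaled data and moderate accuracy.

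We switch the weights on one at a time, largest first, and after each stage replace the weights already treated by the products actually attained. A stage uses Newton steps in the sense of Josephy [13], each of which is an unweighted problem. Section 3 supplies the subroutine for these. It draws on the max central path of [2], ratios of successive iterates as indicators of zero variables [10], and Wolfe's minor cycles [23]; see [8] for a related rounding step.

The numerical data disappear from the bounds through Lemma 2.5. That lemma is a quantitative form of Abhyankar's inequality [1], and plays the role of the lemma of Goemans used by Radzik [19]. Its use here was suggested by the account of (SP) in [21], which lists the calibration of minors and the weight compression of [11] among the tools.

**Conventions.** Products of vectors are componentwise, $e$ is the vector of ones, and $[x;s]$ is a stacked column vector. An *operation* is an addition, subtraction, multiplication, division, comparison or square root of real numbers. We make no claim about bit lengths. *Solving* a linear program (LP) means finding an optimal solution or detecting infeasibility or unboundedness. All our LPs have $O(n)$ variables and constraints. The symbol $\mathrm{poly}(n)$ denotes a quantity bounded by $Cn^C$ with an absolute constant $C$.

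For $z=[x;s]\in\mathbb R^{2n}$, the $i$th *pair* consists of the indices $i$ and $n+i$. The partner of an index $j$ is $j'$. We put $z'=[s;x]$ and $f(z)=x^Ts$, so that

$$f(z+g)=f(z)+z'^Tg+f(g).$$

**2. The monotone linear wCP.**

**2.1. Monotone spaces.** We call an affine space $\mathcal A\subset\mathbb R^{2n}$ *monotone* if it has dimension $n$ and $f\ge0$ on its direction space $\mathcal L$. Then $f$ is convex on $\mathcal A$. We write

$$\mathcal F=\{z\in\mathcal A: z\ge0\},\qquad \mathcal F_t=\{z\in\mathcal F:f(z)\le t\},\qquad \mathcal A_Z=\{z\in\mathcal A:z_Z=0\},$$

and call $\mathcal A$ *strictly feasible* if it contains a positive vector.

LEMMA 2.1. *Let $\mathcal A$ be monotone.*

1. *Every subspace of $\mathbb R^{2n}$ on which $f\ge0$ has dimension at most $n$.*
2. *If $g\in\mathcal L$ and $f(g)=0$, then $g'\perp\mathcal L$.*
3. *If $p\ge0$ and $p\perp\mathcal L$, then $p'\in\mathcal L$ and $f(p)=0$.*

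*Proof.* A subspace as in 1 meets $\{[u;-u]:u\in\mathbb R^n\}$ only in $0$. For 2, note that $f(h)+\lambda g'^Th=f(h+\lambda g)\ge0$ for all $h\in\mathcal L$ and $\lambda\in\mathbb R$. For 3, we have $f(h+\lambda p')=f(h)+\lambda^2f(p)\ge0$. Hence $p'\in\mathcal L$ by 1, and then $2f(p)=p^Tp'=0$. ∎

Eliminating $y$ from (1.1) takes $O((n+m)^3)$ operations and leaves $n$ equations $Az=b$. We have $f\ge0$ on $\operatorname{Ker}A$, so by part 1 the matrix $A$ has rank $n$ and the equations define a monotone space. Thus (1.1) asks for $z\in\mathcal F$ with $xs=w$.

If $z^0\in\mathcal A$ is positive, then $f(z-z^0)\ge0$ gives $(z^0)'^{\,T}z\le f(z)+f(z^0)$, so every $\mathcal F_t$ is compact. We use the known fact that *a strictly feasible monotone wCP has a solution for every $w\ge0$* [18]. It also follows from (1.2) and this compactness.

Let $\phi$ be a positive semidefinite quadratic form on $\mathcal L$. Symmetric Gaussian elimination writes it as $\sum_k\lambda_k\ell_k(g)^2$, with at most $n$ linear forms $\ell_k$ and with $\lambda_k>0$. For $t>0$ choose $\beta_k>0$ with $t/\lambda_k\le\beta_k^2\le4t/\lambda_k$, and put

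$$\mathcal B(\phi,t)=\{g\in\mathcal L:\ |\ell_k(g)|\le\beta_k\text{ for all }k\}.$$

Then

$$\{g\in\mathcal L:\phi(g)\le t\}\subset\mathcal B(\phi,t)\subset\{g\in\mathcal L:\phi(g)\le4nt\}. \tag{2.1}$$

Square roots are needed only here, and only within a factor of two. For rational data, all our LPs can therefore be taken rational.

**2.2. Removing pairs.** We shall remove a pair either by fixing one of its members at zero or by confining it to a line.

LEMMA 2.2. *Let $\mathcal A$ be monotone, let $Z$ contain no pair, and let $\mathcal A_Z\neq\emptyset$. Deleting the coordinates in $Z\cup Z'$ maps $\mathcal A_Z$ onto a monotone space, denoted by $\mathcal A/Z$.*

*Proof.* The deletion preserves $f$ on the directions of $\mathcal A_Z$. Let $r$ be the dimension of the space of vectors supported on $Z$ and orthogonal to $\mathcal L$. Then $\dim\mathcal A_Z=n-|Z|+r$. A direction $g$ annihilated by the deletion is supported on $Z'$, so $f(g)=0$ and $g'\perp\mathcal L$. The kernel therefore has dimension at most $r$. The image has dimension at least $n-|Z|$, and equality holds by part 1 of Lemma 2.1. ∎

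LEMMA 2.3. *Let $\mathcal A$ be monotone and strictly feasible, let $I\subset\{1,\dots,n\}$, and let $\alpha_i,\beta_i>0$ for $i\in I$. Deleting the pairs in $I$ maps*

$$\{z\in\mathcal A:\ \alpha_ix_i+\beta_is_i=2,\ i\in I\} \tag{2.2}$$

*bijectively onto a strictly feasible monotone space. If $|I|=n$, the set (2.2) is a single point.*

*Proof.* Put $\alpha_i=\beta_i=1$ for $i\notin I$. By monotonicity, the map $[u;v]\mapsto\alpha u+\beta v$ is injective on $\mathcal L$, hence onto $\mathbb R^n$. So (2.2) is nonempty and has dimension $n-|I|$. Its directions satisfy

$$\sum_{i\notin I}u_iv_i\ \ge\ -\sum_{i\in I}u_iv_i=\sum_{i\in I}\frac{\alpha_i}{\beta_i}u_i^2. \tag{2.3}$$

Thus the deletion is injective and its image is monotone.

Suppose the image contains no positive vector. By separation, there is a nonzero $p\ge0$, orthogonal to its directions, with $p^Tz\le0$ on it. By part 3 of Lemma 2.1, $p'$ is a direction of the image and $f(p')=0$. By (2.3), the preimage of $p'$ vanishes on the pairs in $I$. After padding $p$ with zeros we therefore have $p'\in\mathcal L$, and part 2 shows that $p^Tz$ is constant on $\mathcal A$. This constant is nonpositive, contradicting strict feasibility. ∎

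LEMMA 2.4. *With $O(n)$ LPs and $\mathrm{poly}(n)$ operations one can decide whether a monotone wCP is solvable. If it is, the task (1.3) reduces at the same cost to that for a strictly feasible monotone wCP with at most $n$ pairs.*

*Proof.* Test whether $\mathcal F$ is empty, and find the set $Z$ of coordinates that vanish on all of $\mathcal F$. There is no solution if $\mathcal F=\emptyset$ or if $Z$ meets a pair of positive weight.

Otherwise, LP duality gives $p\ge0$ with support $Z$ such that $p^Tz=0$ on $\mathcal A$. By Lemma 2.1, $p'\in\mathcal L$ and $Z$ contains no pair. The space $\mathcal A/Z$ is strictly feasible by the choice of $Z$, so its wCP is solvable. Each of its nonnegative points has a preimage in $\mathcal A_Z$, which becomes nonnegative on adding a multiple of $p'$. One LP finds such a preimage. On the deleted pairs, both the products and the weights are zero. ∎

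**2.3. The scales of algebraic quantities.** The *scale* of a number $\rho\ge3$ is the integer $\lfloor\log_2\log\rho\rfloor$.

Let $N\ge2$ and $\xi\in\mathbb R^N$. Consider a system of at most $N$ polynomial equations and inequalities in $(\xi,\rho,v)$, where $v\in\mathbb R^N$, with degrees at most $N$ and integer coefficients of absolute value at most $N$. If there is exactly one real $\rho$ for which the system has a solution $v$, we say that this $\rho$ is *determined by* $\xi$.

LEMMA 2.5. *For every $\xi\in\mathbb R^N$, the numbers $\rho\ge3$ determined by $\xi$ have at most $\mathrm{poly}(N)$ different scales.*

*Proof.* We use quantifier elimination in the following form [6, Theorem 14.16]. The solvability in $v$ of such a system is equivalent to a Boolean combination of sign conditions on integer polynomials in $(\xi,\rho)$, whose degrees and coefficient bit lengths are at most $D=2^{\mathrm{poly}(N)}$.

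Fix $\xi$, and let $\rho$ be determined by it. One of these polynomials, say $\sum_iC_i(\xi)X^i$, vanishes at $X=\rho$ without vanishing identically. Otherwise all the signs would be constant near $\rho$. At $X=\rho$, its two terms of largest absolute value differ by a factor of at most $D$. Let $i>j$ be their exponents, and put $\sigma=|C_j(\xi)/C_i(\xi)|$. Then $|\log\sigma-(i-j)\log\rho|\le\log D$. If $\log\rho\ge2\log D$, it follows that

$$\tfrac12\log\rho\le\log\sigma\le2D\log\rho. \tag{2.4}$$

Take $N+1$ numbers $\rho_0,\dots,\rho_N$ of this kind, and write the associated numbers as $\sigma_l=U_l(\xi)/V_l(\xi)$. The integer polynomials $U_l,V_l$ have degree at most $D$. The absolute values of the coefficients of each sum to at most $H=(D+1)^N2^D$. Put

$$B=2((N+1)D)^N,\qquad E=((N+1)DB)^N.$$

The $B^{N+1}=2E$ polynomials

$$W_\alpha=\prod_{l=0}^NU_l^{\alpha_l}V_l^{B-1-\alpha_l},\qquad\alpha\in\{0,\dots,B-1\}^{N+1},$$

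together involve at most $E$ monomials. By Cramer's rule they satisfy a nontrivial relation $\sum_\alpha c_\alpha W_\alpha=0$ with integers $|c_\alpha|\le E!\,H^{(N+1)BE}$. Evaluation at $\xi$ gives $\sum_\alpha c_\alpha\prod_l\sigma_l^{\alpha_l}=0$. Comparing the two largest products with nonzero coefficients, we find $\alpha\ne\tilde\alpha$ with

$$\Big|\sum_l(\alpha_l-\tilde\alpha_l)\log\sigma_l\Big|\le G:=\log\big(2E\cdot E!\,H^{(N+1)BE}\big). \tag{2.5}$$

Both $B$ and $G$ are at most $2^{\mathrm{poly}(N)}$, and $G\ge\log D$.

Suppose that $\log\rho_0>4G$ and $\log\rho_l\ge16BD\log\rho_{l-1}$ for $l\ge1$. By (2.4), $\log\sigma_0>2G$ and $\log\sigma_l\ge4B\log\sigma_{l-1}$. If $l$ is the last index with $\alpha_l\ne\tilde\alpha_l$, the left side of (2.5) is at least $\frac12\log\sigma_l>G$, a contradiction. Hence at most $N\lceil\log_2(32BD)\rceil$ scales exceed $\log_2(4G)$. The remaining scales are integers in $[0,\log_2(4G)]$. ∎

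**3. An exact subroutine for zero weights.** In this section $\mathcal A=\{z:Az=b\}$ is monotone and strictly feasible, and we seek $z\in\mathcal F$ with $f(z)=0$. For the analysis we fix one such point $z^*$ and define

$$M_j(t)=\max\{z_j:z\in\mathcal F_t\},\qquad t>0.$$

These functions are nondecreasing, and

$$M_j(\lambda t)\le\lambda M_j(t)\quad(\lambda\ge1),\qquad t/n\le M_j(t)M_{j'}(t)\le4t. \tag{3.1}$$

Indeed, $z\in\mathcal F_{\lambda t}$ implies $z/\lambda+(1-1/\lambda)z^*\in\mathcal F_t$. The lower bound on the product comes from the solution for the weight $(t/n)e$. The upper bound comes from the midpoint of the two maximizers.

For $z\in\mathcal F$ with $t=f(z)>0$, consider the polyhedron

$$\mathcal P(z)=\{z+g\in\mathcal F:\ z'^Tg\le0,\ g\in\mathcal B(f,4t)\}.$$

If $z+g\in\mathcal F_t$, then $z'^Tg\le-f(g)\le0$ and $0\le f(z+g/2)\le t-f(g)/4$. Together with (2.1), this gives

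$$\mathcal F_t\subset\mathcal P(z)\subset\mathcal F_{17nt}. \tag{3.2}$$

A *descent step*, of Frank–Wolfe type, minimizes $z'^Tg$ over $z+g\in\mathcal P(z)$ and moves to $z+g/(32n)$. The minimum is at most $-t$, because $z^*\in\mathcal P(z)$. Since $f(g)\le16nt$,

$$f\Big(z+\frac g{32n}\Big)\le\Big(1-\frac1{64n}\Big)t. \tag{3.3}$$

To *round* $z\in\mathcal F$, let $Z=\{j:z_j=0\}$. By linear algebra, find either a minimizer of $f$ on $\mathcal A_Z$ or a direction of $\mathcal A_Z$ along which $f$ decreases linearly. Move towards the minimizer, or along the direction, until the minimizer is reached or a new coordinate vanishes. One of these must happen, since $f\ge0$ on $\mathcal F$. If the minimizer was not reached, repeat. After at most $2n+1$ moves we have a point of $\mathcal F$, with no larger value of $f$, that minimizes $f$ on some $\mathcal A_Z$.

**Algorithm 1** (*Zero Weights*)

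Find a point of $\mathcal F$ and round it to obtain $z^0$; set $k\leftarrow0$ and $\mu^{-1}\leftarrow e$.

While $t_k:=f(z^k)>0$:

1. Compute $\mu^k_j=\max\{z_j:z\in\mathcal P(z^k)\}$ for all $j$.
2. Form $Z_k$ by taking from each pair one index with the larger ratio $\mu_j^{k-1}/\mu_j^k$.
3. Compute a minimizer $\tilde z$ of $\sum_{j\in Z_k}z_j/\mu^k_j$ over $\mathcal P(z^k)$.
4. Take descent steps from $\tilde z$ until $f\le(12n)^{-10}f(\tilde z)$.
5. Round the result to obtain $z^{k+1}$, and set $k\leftarrow k+1$.

PROPOSITION 3.1. *On a strictly feasible monotone space, Algorithm 1 finds $z\in\mathcal F$ with $xs=0$ using $\mathrm{poly}(n)$ LPs and $\mathrm{poly}(n)$ operations.*

*Proof.* By (3.3), an iteration needs $O(n\log 2n)$ LPs and $\mathrm{poly}(n)$ operations. Suppose that $t_0,\dots,t_K>0$, and put

$$L_k=\log\frac{t_{k-1}}{t_k},\qquad h_j^k=\log\frac{M_j(t_k)}{z_j^*}\in[0,\infty].$$

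From (3.1) and (3.2),

$$M_j(t_k)\le\mu^k_j\le17nM_j(t_k),\qquad t_k/n\le\mu_j^k\mu_{j'}^k\le68nt_k. \tag{3.4}$$

Since $z^*$ is feasible in step 3,

$$f(\tilde z)\le\sum_{j\in Z_k}\frac{\tilde z_j}{\mu^k_j}\,\mu^k_j\mu^k_{j'}\le68n^2t_k\max_{j\in Z_k}\frac{z^*_j}{M_j(t_k)}.$$

Consequently

$$L_{k+1}\ge8\log(12n)+\min_{j\in Z_k}h^k_j,\qquad0\le k<K. \tag{3.5}$$

In particular, $t_k$ decreases and each $h_j^k$ is nonincreasing in $k$.

For $k\ge1$ and $j\in Z_k$, step 2 and (3.4) give $(\mu_j^{k-1}/\mu_j^k)^2\ge t_{k-1}/(68n^2t_k)$. Using (3.4) again, together with $17\sqrt{68}<144$ and (3.5), we obtain

$$\log\frac{M_j(t_{k-1})}{M_j(t_k)}\ge\frac{L_k}2-2\log(12n)\ge\frac{L_k}4.$$

Hence for every $1\le k<K$ there is an index $j$ with $z_j^*>0$ such that

$$h_j^k\le L_{k+1},\qquad h_j^{k-1}-h_j^k\ge L_k/4. \tag{3.6}$$

Because of the rounding, each $t_k$ is the common value of $f$ on the solutions $(z,p)$ of a system

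$$Az=b,\qquad z_Z=0,\qquad(z'-A^Tp)_j=0\quad(j\notin Z).$$

Two such systems, in unknowns $z^{(1)}$ and $z^{(2)}$, and the equation $\rho f(z^{(2)})=f(z^{(1)})$ show that $t_{k-1}/t_k$ is determined by $(A,b)$. Here the data are padded with zeros to a length $N=O(n^2)$. By Lemma 2.5, the set $\Sigma$ of the integers $r_k=\lfloor\log_2L_k\rfloor$, $1\le k\le K$, has $S\le\mathrm{poly}(n)$ elements.

Let $\nu_k$ be the position of $r_k$ in $\Sigma$, listed increasingly, and define

$$\Phi_k=\sum_{j:\,z_j^*>0}\ \sum_{r\in\Sigma}\min\{2^{-r}h^k_j,\,3\}\ \in[0,3nS].$$

No term increases with $k$. If $r\in\Sigma$ and $r_{k+1}\le r\le r_k$, then the index $j$ of (3.6) has $2^{-r}h_j^k<2$, and its term has decreased by at least $1/4$. Therefore

$$\Phi_{k-1}-\Phi_k\ge\tfrac14(\nu_k-\nu_{k+1}+1),\qquad1\le k<K.$$

This is trivially true when $\nu_{k+1}>\nu_k$. Summation gives $K\le(12n+1)S$. ∎

**4. A method for arbitrary weights.** In Sections 4.1–4.3 the space $\mathcal A$ is monotone and strictly feasible.

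**4.1. The tangent step.** Let $\omega\ge0$ be a nonzero target, with support $I$ and smallest positive entry $\tau$. Let $z^*$ be a solution for the weight $\omega$. For $z\in\mathcal F$, and for vectors $x,\tilde x$ that are positive on $I$, define

$$\delta(z,\omega)^2=\frac1\tau\Big(\sum_{i\in I}\frac{(x_is_i-\omega_i)^2}{\omega_i}+\sum_{i\notin I}x_is_i\Big),\qquad d(x,\tilde x)^2=\frac1\tau\sum_{i\in I}\omega_i\log^2\frac{x_i}{\tilde x_i}.$$

The function $d$ satisfies the triangle inequality. For $i\in I$ we have

$$|x_is_i-\omega_i|\le\delta(z,\omega)\,\omega_i,\qquad|\log(x_i/\tilde x_i)|\le d(x,\tilde x). \tag{4.1}$$

The *tangent step* from $\hat x$ replaces each hyperbola $x_is_i=\omega_i>0$ by its tangent at $x_i=\hat x_i$. It returns $z\in\mathcal A$ with

$$\frac{x_i}{\hat x_i}+\frac{\hat x_is_i}{\omega_i}=2\quad(i\in I),\qquad x_i,s_i\ge0,\ \ x_is_i=0\quad(i\notin I). \tag{4.2}$$

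By Lemma 2.3, such a point exists and one call of Algorithm 1 finds it. If $\omega>0$, then (4.2) is just a nonsingular linear system. The vector $\hat x$ need not come from a feasible point.

LEMMA 4.1.

1. *If $z\in\mathcal F$ and $\delta(z,\omega)\le1/4$, then $d(x,x^*)\le2\delta(z,\omega)$. In particular, $x_I^*$ is unique.*
2. *If $d(\hat x,x^*)\le1/3$, the tangent step returns $z\in\mathcal F$ with $x_I,s_I>0$ and $\delta(z,\omega)\le6\,d(\hat x,x^*)^2$.*

*Proof.* For 1, put $c=xs$ and $\delta=\delta(z,\omega)$. Expanding $f(z-z^*)\ge0$ gives

$$\sum_{i\in I}\big(\sqrt{x_is_i^*}-\sqrt{x_i^*s_i}\big)^2\le\sum_{i\in I}(\sqrt{c_i}-\sqrt{\omega_i})^2+\sum_{i\notin I}c_i\le\tau\delta^2.$$

Since $(\sqrt\alpha-\sqrt\beta)^2\ge\frac14\sqrt{\alpha\beta}\,\log^2(\alpha/\beta)$ for $\alpha,\beta>0$, it follows that

$$\sum_{i\in I}\sqrt{c_i\omega_i}\,\Big(\log\frac{x_i}{x_i^*}-\frac12\log\frac{c_i}{\omega_i}\Big)^2\le\tau\delta^2.$$

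By (4.1), $c_i\ge\frac34\omega_i$, so $|\log(c_i/\omega_i)|\le\frac43|c_i/\omega_i-1|$. The triangle inequality now yields $d(x,x^*)\le(4/3)^{1/4}\delta+\frac23\delta\le2\delta$.

For 2, put $p_i=x_i/\hat x_i-1$ and $r_i=x_i^*/\hat x_i$ for $i\in I$. Then $s_i=(1-p_i)\omega_i/\hat x_i$. The pairs outside $I$ contribute nonpositive terms to $f(z-z^*)$. Using $r_i+1/r_i\ge2$, we get

$$0\le\sum_{i\in I}\omega_i(1+p_i-r_i)(1-p_i-1/r_i)\le\sum_{i\in I}\omega_i\big(p_i(r_i-1/r_i)-p_i^2\big).$$

By the Cauchy–Schwarz inequality and $|\log r_i|\le1/3$,

$$\sum_{i\in I}\omega_ip_i^2\le\sum_{i\in I}\omega_i(r_i-1/r_i)^2\le6\tau\,d(\hat x,x^*)^2.$$

Thus $p_i^2\le6\,d(\hat x,x^*)^2<1$, which proves positivity. Finally $x_is_i=\omega_i(1-p_i^2)$, so

$$\delta(z,\omega)^2=\tau^{-1}\sum_{i\in I}\omega_ip_i^4\le36\,d(\hat x,x^*)^4.\qquad∎$$

By the two parts together, if $z\in\mathcal F$ and $\delta(z,\omega)\le1/6$, the tangent step from $x$ returns $z^+\in\mathcal F$ with

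$$\delta(z^+,\omega)\le24\,\delta(z,\omega)^2. \tag{4.3}$$

**4.2. Switching on a weight.** A product can be raised from zero to a new weight at a cost that does not depend on how small this weight is relative to the earlier ones.

LEMMA 4.2. *Let $w_k>0$. Let $\bar z\in\mathcal F$ have products $\bar c=\bar x\bar s$ with $\bar c_i\ge w_k/2$ for $i<k$ and $\bar c_i=0$ for $i\ge k$. Put*

$$\omega=[\bar c_1;\dots;\bar c_{k-1};w_k;0;\dots;0]. \tag{4.4}$$

*Then a point $z\in\mathcal F$ with $\delta(z,\omega)\le1/200$ can be found with $2n$ LPs and $\mathrm{poly}(n)$ operations.*

*Proof.* Put $t=w_k/(400n)^2$. For $g=[u;v]\in\mathcal L$ define

$$\ell(g)=\sum_{i\ge k}(\bar s_iu_i+\bar x_iv_i),\qquad\phi(g)=f(g)+\sum_{i<k}\bar c_i\Big(\frac{u_i^2}{\bar x_i^2}+\frac{v_i^2}{\bar s_i^2}\Big),$$

and let

$$\mathcal T=\{\bar z+g\in\mathcal F:\ \ell(g)\le nt,\ g\in\mathcal B(\phi,3nt)\}.$$

We first show that $\mathcal T$ contains the solution $z^t=\bar z+g$ for the weight $[\bar c_1;\dots;\bar c_{k-1};t;\dots;t]$. For $i<k$, put $r_i=x_i^t/\bar x_i$, so that $u_iv_i=-\bar c_i(r_i-1)^2/r_i$. For $i\ge k$, we have $u_iv_i=t-(\bar s_iu_i+\bar x_iv_i)$, and the bracket equals $\bar s_ix^t_i+\bar x_is^t_i\ge0$. Hence

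$$f(g)+\ell(g)+\sum_{i<k}\bar c_i\frac{(r_i-1)^2}{r_i}\le nt,$$

with all terms nonnegative. As $nt\le\bar c_i$ for $i<k$, we get $r_i+1/r_i\le3$. The $i$th bracket in $\phi$ equals $(r_i+1/r_i)(r_i-1)^2/r_i$. Thus $\phi(g)\le3nt$ and $z^t\in\mathcal T$.

Now let $\bar z+g$ be any point of $\mathcal T$, with products $c$. By (2.1), $\phi(g)\le12n^2t$. For $i<k$, the numbers $\alpha=u_i/\bar x_i$ and $\beta=v_i/\bar s_i$ therefore lie in $[-\frac14,\frac14]$, so

$$(c_i/\bar c_i-1)^2=(\alpha+\beta+\alpha\beta)^2\le3(\alpha^2+\beta^2).$$

Moreover, $\sum_{i\ge k}c_i=\ell(g)+f(g)-\sum_{i<k}u_iv_i\le\ell(g)+\phi(g)$. It follows that

$$c_i\ge\frac{\bar c_i}2\ \ (i<k),\qquad\sum_{i<k}\frac{(c_i-\bar c_i)^2}{\bar c_i}\le36n^2t,\qquad\sum_{i\ge k}c_i\le13n^2t. \tag{4.5}$$

In particular $f$ is bounded on $\mathcal T$, so $\mathcal T$ is compact.

Maximize each of the $2n$ coordinates over $\mathcal T$ and average the maximizers. The average lies in $\mathcal T$ and is at least $z^t/(2n)$. Its products $c$ satisfy (4.5) and $c\ge\tau_0e$, where $\tau_0=t/(4n^2)$.

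From this point we follow, as in [17], a straight line of targets. Put

$$\tilde\omega=[\bar c_1;\dots;\bar c_{k-1};w_k;t;\dots;t],\qquad J=600w_k/\tau_0=O(n^4),$$

and let $\Delta=(\tilde\omega-c)/J$ and $\omega^l=c+l\Delta$ for $0\le l\le J$. We have $\omega^l\ge\tau_0e$, and $\omega_i^l\ge\bar c_i/2$ for $i<k$. By (4.5),

$$\sum_i\frac{\Delta_i^2}{\omega_i^l}\le\frac1{J^2}\Big(72n^2t+\frac{(w_k+14n^2t)^2}{\tau_0}\Big)\le\frac{9w_k^2}{J^2\tau_0}=\frac{\tau_0}{200^2}.$$

Thus $|\Delta_i|\le\omega_i^l/200$, and

$$\delta(z,\omega^{l+1})\le\frac{200}{199}\Big(\delta(z,\omega^l)+\frac1{200}\Big).$$

Since $24(2/199)^2<1/200$, it follows from (4.3) that one tangent step per target keeps $\delta\le1/200$. All these steps are linear systems.

We end with $\delta(z,\tilde\omega)\le1/200$. If $k=n$, then $\tilde\omega=\omega$. Otherwise $\min\tilde\omega=t$, so $\sum_{i\le k}(x_is_i-\omega_i)^2/\omega_i\le t$, and $x_is_i\le2t$ for $i>k$. Therefore $\delta(z,\omega)^2\le2nt/(w_k/2)\le200^{-2}$. ∎

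**4.3. Refinement.** From the point of Lemma 4.2, tangent steps converge quadratically, but each of them calls Algorithm 1. To make the number of calls independent of the accuracy, we keep the pattern of zeros found by a call and solve the problem for that pattern with linear systems alone.

**Algorithm 2** (*Refinement*)

Given a target $\omega$, a tolerance $0<\eta\le1/100$, and $\hat x$ with $d(\hat x,x^*)\le1/100$, repeat:

1. Take a tangent step from $\hat x$, obtaining $z$. If $\delta(z,\omega)\le\eta$, return $z$.
2. Form $Z$ by taking from each pair outside $I$ one index $j$ with $z_j=0$.
3. Starting from the image of $z$, take tangent steps in $\mathcal A/Z$ with target $\omega_I$ until $\delta\le\eta$.
4. Let $\hat x$ be the $x$-part of the last point.

LEMMA 4.3. *Algorithm 2 returns $z\in\mathcal F$ with $|x_is_i-\omega_i|\le\eta\omega_i$ for all $i$. It uses $\mathrm{poly}(n)$ LPs and $\mathrm{poly}(n)\log\log(1/\eta)$ operations.*

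*Proof.* Suppose that round $l$ begins with $d(\hat x,x^*)\le1/100$. By Lemma 4.1, step 1 gives $z\in\mathcal F$ with $\delta_l:=\delta(z,\omega)\le6\cdot10^{-4}$. If $z$ is returned, it has the stated property by (4.1) and (4.2).

Otherwise $\delta_l>\eta$. The image of $z$ in $\mathcal A/Z$ is strictly feasible and has the same value of $\delta$. By (4.3), step 3 solves $O(\log\log(1/\eta))$ linear systems. Let $x^l$ be the $x$-part of the exact solution in $\mathcal A/Z$, and put $d_l=d(x^l,x^*)$. Part 1 of Lemma 4.1, applied in both $\mathcal A$ and $\mathcal A/Z$, gives for the new $\hat x$

$$d_l\le4\delta_l,\qquad d(\hat x,x^*)\le d_l+2\eta\le6\delta_l\le1/100.$$

So the hypothesis holds in the next round, and $\delta_{l+1}\le6(d_l+2\eta)^2$.

If $d_l\le2\eta$, then $\delta_{l+1}\le96\eta^2\le\eta$ and round $l+1$ returns. Hence, if rounds $1,\dots,K+1$ do not return,

$$d_l>2\eta,\qquad d_{l+1}\le96d_l^2,\qquad1\le l\le K.$$

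The numbers $\lambda_l=-\log(96d_l)$ then satisfy $\lambda_1\ge1$, and $\lambda_{l+1}\ge2\lambda_l$ for $l<K$. For $l\le K$, define $\rho_l$ by

$$\rho_l\sum_{i\in I}\omega_i\big(x_i^l/x_i^*-1\big)^2=\tau. \tag{4.6}$$

By (4.1) we have $d_l^2/2\le1/\rho_l\le2d_l^2$, so $2\lambda_l\le\log\rho_l\le12\lambda_l$. Thus $\rho_1,\rho_5,\rho_9,\dots$ have distinct scales.

The vector $x_I^*$ is uniquely specified by the system $Az=b$, $z\ge0$, $xs=\omega$. The vector $x^l$ is uniquely specified by the system $Az=b$, $z_Z=0$, $x_I>0$, $x_Is_I=\omega_I$. With auxiliary unknowns for the quotients in (4.6), these systems show that each $\rho_l$ is determined by $(A,b,\omega)$, with $N=O(n^2)$. These data do not change between rounds, so Lemma 2.5 gives $K\le\mathrm{poly}(n)$. Proposition 3.1 bounds the cost of step 1. ∎

**4.4. The algorithm and its complexity.** We can now assemble the method.

**Algorithm 3** (*Arbitrary Weights*)

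Given a monotone problem (1.1) and $0<\varepsilon\le1$:

1. Eliminate $y$ and apply Lemma 2.4. Stop if there is no solution; otherwise work with the reduced problem. If it has no pairs, go to step 5.
2. Order the pairs so that $w_1\ge\dots\ge w_q>0$ and the other weights vanish. Set $\eta=\varepsilon/(100n)$.
3. Compute $\bar z\in\mathcal F$ with $\bar x\bar s=0$ by Algorithm 1.
4. For $k=1,\dots,q$: define $\omega$ by (4.4), compute $z$ by Lemma 4.2, run Algorithm 2 from $\hat x=x$, and replace $\bar z$ by its output.
5. Lift $\bar z$ to the original problem and recover $y$.

THEOREM 4.4. *Let the wCP (1.1) be monotone, with arbitrary $w\ge0$, and let $0<\varepsilon\le1$. If there is no solution, Algorithm 3 reports this. Otherwise it returns $(x,s,y)$ with*

$$Px+Qs+Ry=a,\qquad x,s\ge0,\qquad|x_is_i-w_i|\le\varepsilon w_i\quad(i=1,\dots,n).$$

*It solves $\mathrm{poly}(n)$ LPs, each with $O(n)$ variables and constraints, and performs $O((n+m)^3)+\mathrm{poly}(n)\log\log(4/\varepsilon)$ further operations.*

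*Proof.* By Lemma 2.4 it suffices to treat the reduced problem. We claim that after stage $k$ of step 4,

$$(1-\eta)^kw_i\le\bar x_i\bar s_i\le(1+\eta)^kw_i\quad(i\le k),\qquad\bar x_i\bar s_i=0\quad(i>k).$$

For $k=0$ this is Proposition 3.1. Suppose it holds for $k-1$. Then $\bar x_i\bar s_i\ge w_i/2\ge w_k/2$ for $i<k$, so Lemma 4.2 applies. By Lemma 4.1, its output has $d(x,x^*)\le1/100$. Lemma 4.3 now gives the claim for $k$.

Since $(1-\eta)^n\ge1-\varepsilon$ and $(1+\eta)^n\le1+\varepsilon$, the final point satisfies (1.3). There are at most $n$ stages, and $\log\log(1/\eta)\le\mathrm{poly}(n)\log\log(4/\varepsilon)$. Adding the costs proves the theorem. ∎

COROLLARY 4.5. *Given (SP), the task in Theorem 4.4 takes $O((n+m)^3)+\mathrm{poly}(n)\log\log(4/\varepsilon)$ operations in total.*

COROLLARY 4.6. *Let (1.1) be monotone and solvable, let $w\neq0$ have smallest positive entry $w_{\min}$, and let $0<\varepsilon\le1$. The bounds of Theorem 4.4 and Corollary 4.5 also hold for the following tasks.*

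1. *Finding a feasible point with $\|xs-w\|_2\le\varepsilon$, with $4/\varepsilon$ replaced by $4+4\|w\|_2/\varepsilon$.*
2. *Finding, to relative error $\varepsilon$, the solution components $x_i^*,s_i^*$ for all $i$ with $w_i>0$, with $4/\varepsilon$ replaced by $32\|w\|_1/(\varepsilon w_{\min})$.*

*Proof.* For 1, use the accuracy $\varepsilon/(\varepsilon+\|w\|_2)$. For 2, use the accuracy $\varepsilon w_{\min}/(8\|w\|_1)$, so that $\delta(z,w)\le\varepsilon/8$. Lemma 4.1 and (4.1), applied to the reduced problem, give $|\log(x_i/x_i^*)|\le\varepsilon/4$, and hence $|\log(s_i/s_i^*)|\le\varepsilon/2$. ∎

The optimality conditions of a QPWC problem form a monotone wCP [17, Section 2.3]. When they are solvable, Algorithm 3 returns an exact optimum for weights within a factor $1\pm\varepsilon$ of the given ones.

**4.5. A lower bound.** Doubly logarithmic lower bounds are classical for polynomial zeros [20]. They already occur for the following strictly feasible monotone wCP, with $n=3$ and $m=1$:

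$$xs=e,\qquad x=[y;\,y+1;\,y+2],\qquad e^Ts=1,\qquad x,s\ge0. \tag{4.7}$$

PROPOSITION 4.7. *Let $0<\varepsilon<1$. Suppose that a feasible point of (4.7) satisfying (1.3) is obtained from a fixed finite set of rational numbers by $T$ operations. Then $T\ge\frac12\log_2\log(1/\varepsilon)-O(1)$.*

*Proof.* At the solution, $1/y+1/(y+1)+1/(y+2)=1$, that is, $y^3-4y-2=0$. This polynomial is irreducible by Eisenstein's criterion. The computed numbers lie in a field whose degree is a power of two and at most $2^T$. So the computed point is not the solution, and some $\gamma=x_is_i-1$ is nonzero.

We use standard properties of the absolute logarithmic height $h$ [7, Section 1.5]. A sum, difference, product or quotient of $\alpha$ and $\beta$ has height at most $h(\alpha)+h(\beta)+\log2$. Also $h(\sqrt\alpha)=h(\alpha)/2$, and $\log|\alpha|\ge-\deg(\alpha)h(\alpha)$ for $\alpha\ne0$. The largest value of $h+\log2$ thus at most doubles with each operation. Hence $h(\gamma)=O(2^T)$, and $\log(1/\varepsilon)\le-\log|\gamma|=O(4^T)$. ∎

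The proposition applies to every algorithm with finitely many rational constants that uses $\varepsilon$ only for branching, as Algorithm 3 does.

**4.6. Comparison with the interior-point methods.** The logarithm in (1.2) cannot be removed by a better analysis of the methods of [17]. For $n=1$, $x=s$ and $w=0$, a Newton step of length at most one towards a nonnegative target at most halves $x$. Those methods therefore need $\Omega(\log(1/\varepsilon))$ iterations on this problem.

On the other hand, their iterations are cheap, whereas Algorithm 3 is not meant for practical use. Its reliance on an LP solver reflects the problem itself. For $w=0$, (1.1) includes the optimality conditions of an arbitrary linear program, and (1.3) then demands an exact solution.

**5. Conclusions.** A solvable monotone linear wCP can be solved to componentwise relative accuracy $\varepsilon$ with a number of linear programs bounded by a polynomial in $n$ alone. The remaining work, in the unit-cost model, is polynomial in the dimensions and proportional to $\log\log(4/\varepsilon)$. Compared with (1.2), the starting point and the sizes of the weights have disappeared, and the dependence on the accuracy matches the lower bound of Proposition 4.7. The price is a much higher power of $n$. We have not tried to optimize this power, nor to control bit lengths. Our proofs use the convexity of $x^Ts$ on the feasible set, so they do not cover sufficient wCPs.

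**REFERENCES**

[1] S. Abhyankar. On the valuations centered in a local domain. *Amer. J. Math.*, 78:321–348, 1956.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. arXiv:2206.08810, 2022.

[3] K. M. Anstreicher. Interior-point algorithms for a generalization of linear programming and weighted centering. Technical report, University of Iowa, 2011.

[4] S. Asadi, Zs. Darvay, G. Lesaja, N. Mahdavi-Amiri, and F. A. Potra. A full-Newton step interior-point method for monotone weighted linear complementarity problems. *J. Optim. Theory Appl.*, 186:864–878, 2020.

[5] D. S. Atkinson and P. M. Vaidya. A scaling technique for finding the weighted analytic center of a polytope. *Math. Programming*, 57:163–192, 1992.

[6] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

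[7] E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

[8] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073, 2026.

[9] M. E.-Nagy, T. Illés, Yu. Nesterov, and P. R. Rigó. Parabolic target-space interior-point algorithm for monotone weighted linear complementarity problem. *Math. Program.*, 2025. doi:10.1007/s10107-025-02260-x.

[10] A. S. El-Bakry, R. A. Tapia, and Y. Zhang. A study of indicators for identifying zero variables in interior-point methods. *SIAM Review*, 36:45–72, 1994.

[11] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[12] F. Granot and J. Skorin-Kapov. Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. *Math. Programming*, 46:225–236, 1990.

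[13] N. H. Josephy. Newton's method for generalized equations. Technical report, Mathematics Research Center, University of Wisconsin, 1979.

[14] H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[15] R. D. C. Monteiro and T. Tsuchiya. A new iteration-complexity bound for the MTY predictor-corrector algorithm. *SIAM J. Optim.*, 15:319–347, 2005.

[16] J. B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In *Proc. 42nd STOC*, 2010.

[17] F. A. Potra. Weighted complementarity problems – a new paradigm for computing equilibria. *SIAM J. Optim.*, 22:1634–1654, 2012.

[18] F. A. Potra. Sufficient weighted complementarity problems. *Comput. Optim. Appl.*, 64:467–488, 2016.

[19] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proc. 33rd FOCS*, 1992.

[20] J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity*, 3:90–113, 1987.

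[21] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. Preprint, arXiv:2612.15390, 2026.

[22] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming*, 74:79–120, 1996.

[23] P. Wolfe. Finding the nearest point in a polytope. *Math. Programming*, 11:128–149, 1976.
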